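# When Is a Non-Discriminatory Royalty Chip-Neutral? A Classification of Price-Based Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *FTC v. Qualcomm*, the Ninth Circuit reasoned that a royalty that ignores whose chip a handset contains cannot affect the choice of chip. Yi (2026) shows that the inference is invalid. I ask when its conclusion is true. The royalty may be any smooth positive function of the handset's price, and any number of chip makers compete in prices under Slutsky-symmetric demand with standard regularity properties. Neutrality is required across a range of costs and royalty levels. A royalty preserves market shares, whichever firm or government collects it, if and only if it is affine in price and its total revenue does not depend on prices. It preserves price differences if and only if, in addition, it is a flat charge. With symmetric demand and at least three firms, these conditions are necessary even when Qualcomm is the only collector considered. Symmetric duopoly admits exactly one further family of schedules. These preserve price differences under a hypergeometric demand system, which can have any diversion ratio between zero and one at equal prices. Finally, neutrality does not limit harm. When spending on handsets is fixed, a percentage royalty preserves shares while cutting every firm's output and every rival's profit by the full royalty rate.

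## 1. Introduction

Qualcomm sells modem chips and also collects a patent royalty on handsets, including those built with its rivals' chips. The Federal Trade Commission alleged that it used its power in chips to inflate that royalty. The Ninth Circuit ruled for Qualcomm, in part because the royalty was "chip-neutral": a handset maker owed it whichever chip it bought.[1]

Yi (2026) separates two steps in this defense. One is that the royalty works like a tax. The other, which he calls Qualcomm's Implicit Assumption, is that a uniform tax favors no supplier. For a per-handset royalty he shows that the first step fails whenever the diversion ratio is below one. For an ad-valorem royalty he reports that, under linear demand, the second generically fails once the underlying royalty is positive. He also gives one market in which the defense works, a Hotelling line with a per-handset royalty.

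A court presented with the same defense in another case would want to know whether there are other such markets. Royalties need not be flat or proportional; Qualcomm's own was typically a percentage subject to a cap. One might expect a suitably curved schedule to offset the distortion. I therefore treat both the schedule and the demand system as unknown and solve for neutrality.

The defense uses no information about costs, the size of the royalty, or which firm owns the patents. I hold it to the same standard, requiring neutrality across a range of costs and royalty levels and for each possible collector. When demand is symmetric and there are at least three firms, it suffices to consider Qualcomm. I measure chip choice both by price differences, as Yi does, and by market shares.

The answer comes in two steps, under the demand assumptions of Section 2. First, a neutral royalty must raise the same total revenue at all prices (Proposition 1). Nonlinear schedules can meet this requirement, even under ordinary logit demand. Second, none of those schedules is neutral (Proposition 2). What survives is a flat charge when volume is fixed, a percentage when spending is fixed, and an affine combination when the matching combination of volume and spending is fixed. Only the first preserves price differences.

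Duopoly is different. If two firms face symmetric demand and only Qualcomm's collection is considered, exactly one further family of schedules can be neutral (Proposition 3). I construct markets in which these schedules preserve the price difference exactly, although both steps of the defense are false.

Beyond Yi (2026), and the account of the case by Shapiro and Waehrer (2023) on which he builds, the closest work concerns access pricing. The opportunity cost of taking a sale from a rival that pays one a fee appears in Armstrong, Doyle, and Vickers (1996) and Chen (2001). Sappington (2005) shows in a Hotelling model that an input price does not affect an entrant's make-or-buy decision. Gayle and Weisman (2007) and Mandy (2007) show that this depends on special demand assumptions. Those papers take the charge to be per unit. Anderson and Bedre-Defolie (2021) and Etro (2021) study percentage fees charged by a platform that competes with its sellers. Anderson, de Palma, and Kreider (2001) and Adachi and Fabinger (2022) derive the incidence of given taxes in oligopoly. Wang and Wright (2017) link affine fees to a particular class of demands, but their criterion is price discrimination. I know of no earlier classification of neutral price-based schedules.

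Section 2 sets out the model. Sections 3 and 4 give the classification, and Section 5 the duopoly exception. Section 6 shows which firm a non-neutral royalty favors. Section 7 measures the harm done by a neutral one, and Section 8 concludes. Proofs are in the Appendix.

[1] *FTC v. Qualcomm Inc.*, 969 F.3d 974, 1002–03 (9th Cir. 2020). I take the facts of the case from Yi (2026).

## 2. The Model

There are $n\ge2$ chip makers, and Qualcomm is firm 1. Handsets are assembled competitively, one chip to a handset. Firm $i$ therefore in effect sets the royalty-inclusive price $p_i$ of handsets carrying its chip. Its constant marginal cost $c_i$ includes assembly.

Let $I$ be an open interval, and let $\Omega\subset I^n$ be an open convex set containing the *diagonal* $\{(p,\dots,p):p\in I\}$. The set $\Omega$ may be arbitrarily small. Demands $q^i$ are smooth and positive on $\Omega$. Subscripts on $q^i$, and on the functions $m^i$, $F^i$, $T^i$ and $T$ below, denote partial derivatives; $\nabla$ denotes a Jacobian matrix. Define

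$$m^i=-q^i/q^i_i,\qquad F^i=p_i-m^i .$$

Without a royalty, $m^i$ is firm $i$'s margin and the first-order conditions read $c=F(p)$. I make three assumptions on $\Omega$.

*Substitutes.*
$$q^i_i<0<q^i_j,\qquad j\ne i. \tag{H1}$$

*Slutsky Conditions.*
$$\nabla q\text{ is symmetric and negative semidefinite.} \tag{H2}$$

*Strategic Complementarity and Stability.*
$$F^i_j<0\ \text{ for } j\neq i,\qquad \textstyle\sum_j F^i_j>0. \tag{H3}$$

Assumption (H2) holds for any quasi-linear representative consumer or additive random-utility model. Assumption (H3) is the $n$-firm version of Yi's (A5), imposed only on the game without a royalty. It makes $\nabla F$ invertible. The diversion ratios are $\delta_{ij}=-q^j_i/q^i_i$. I call demand *symmetric* if relabeling the firms leaves $\Omega$ and the demand system unchanged. This is assumed only where stated, and costs may differ even then.

A *schedule* is a smooth function $R:I\to(0,\infty)$. At *level* $\lambda\ge0$, a handset priced at $p_i$ pays $\lambda R(p_i)$ whatever its chip. A surcharge is an increase in $\lambda$. A per-handset royalty has $R(p)=1$, and an ad-valorem royalty has $R(p)=p$. Write

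$$T^i=R(p_i)q^i,\qquad T=\textstyle\sum_iT^i .$$

The revenue $\lambda T$ goes to a *collector* $k$, which is either one of the firms or the Treasury ($k=0$). Firm $i$ earns

$$\pi^i=\big(p_i-\lambda R(p_i)-c_i\big)q^i+\mathbb 1_{\{i=k\}}\lambda T. \tag{Eq 2.1}$$

Dividing each first-order condition by $q^i_i$ gives

$$c=F(p)-\lambda G^{(k)}(p). \tag{Eq 2.2}$$

For $i\neq k$, entry $i$ of the vector $G^{(k)}$ is

$$g^i=R(p_i)-R'(p_i)m^i .$$

A collecting firm's own entry is the royalty it forgoes when it takes a sale from its rivals:

$$g^k-\frac{T_k}{q^k_k}=\sum_{j\ne k}\delta_{kj}R(p_j)>0. \tag{Eq 2.3}$$

Except in Section 7, an equilibrium means a solution of (Eq 2.2) in $\Omega$.[2] Call a level $\lambda$ *regular* at $p$ if $\nabla F-\lambda\nabla G^{(k)}$ is invertible there, as it is for all small $\lambda$. At a regular level, with costs held fixed,

$$\frac{dp}{d\lambda}=\big(\nabla F-\lambda\nabla G^{(k)}\big)^{-1}G^{(k)}. \tag{Eq 2.4}$$

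Chip choice is measured by $Y=(Y_1,\dots,Y_{n-1})$, where either $Y_i=p_i-p_n$ or $Y_i=\log(q^i/q^n)$.

**Definition.** The schedule $R$ is *neutral for collector $k$* if, at every $p\in\Omega$, the response (Eq 2.4) satisfies $\nabla Y\,dp/d\lambda=0$ for at least two regular levels $\lambda$. It is *price-neutral* if $Y$ records price differences, and *share-neutral* if $Y$ records relative sales.

If small royalties leave chip choice unchanged at all costs, the schedule is neutral in this sense.

[2] Every interior Nash equilibrium is such a solution. Conversely, (H3) makes profits single-peaked in own price when $\lambda=0$, and on compact convex subsets of $\Omega$ when $\lambda$ is small.

## 3. Benchmark: When the Collector Does Not Matter

The defense can be read as asserting any of the following.

- **(N1)** $R$ is neutral for the Treasury and for every firm.
- **(N2)** $n\ge3$ and $R$ is neutral for every firm.
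- **(N3)** Demand is symmetric, $R$ is neutral for Qualcomm, and either $n\geq3$ or $R$ is also neutral for the Treasury.

Neutrality for the Treasury plays the role of Qualcomm's Implicit Assumption.

**Proposition 1 (Constant Revenue).** *Assume (H1)–(H3). If (N1), (N2) or (N3) holds for either measure of chip choice, then $T$ is constant on $\Omega$.*

The reason is that only one direction of price change leaves chip choice undisturbed. The cost shocks $G^{(k)}$ created by different collectors must therefore be proportional. They agree for any firm that is neither collector, so they are equal.

When $T$ is constant, the last term of (Eq 2.1) is a lump sum, and the royalty really is like a tax. This can happen when neither volume nor spending is fixed.

*Example 1.* Take logit demand with an outside good, which satisfies (H1)–(H3), and an exponential schedule:

$$q^i=\frac{v_ie^{-p_i}}{1+\sum_jv_je^{-p_j}},\qquad R(p)=1+\frac{e^{p}}{\sum_jv_j},\qquad v_j>0 .$$

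Then $T\equiv1$. At all costs and levels, the equilibria are the same whoever collects. If the firms have equal qualities and costs, a surcharge also keeps a symmetric equilibrium symmetric. The next result shows that this schedule is nonetheless not neutral once costs may differ.

## 4. The Neutral Royalties

This section contains the central result.

**Proposition 2 (Classification).** *Assume (H1)–(H3).*

*(i) If (N1), (N2) or (N3) holds for market shares, then there are constants $u$ and $\tau\ge0$ such that*

$$R(p)=u+\tau p\quad\text{and}\quad u\sum_iq^i+\tau\sum_ip_iq^i\ \text{ is constant on }\Omega. \tag{Eq 4.1}$$

*Conversely, under (Eq 4.1) the schedule is share-neutral for every collector, at every regular level.*

*(ii) The same statements hold for price differences, with the added condition $\tau=0$.*

Thus Yi's Hotelling example, generalized to markets of fixed volume, is the only case in which price neutrality holds in any of these senses. Share neutrality adds one parameter, the mix of volume and spending that is fixed. The classification also shows that with symmetric demand and three or more firms, the court's conclusion *implies* the Implicit Assumption.

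Every positive schedule $u+\tau p$ with $\tau\ge0$ occurs. Define a transformed price $x(p)$ by $dx=dp/R(p)$, and let

$$q^i=\frac{1}{R(p_i)}\cdot\frac{e^{-x(p_i)}}{\sum_je^{-x(p_j)}}. \tag{Eq 4.2}$$

This is logit demand without an outside good when $\tau=0$, and CES demand with fixed spending when $u=0$. The Appendix verifies (H1)–(H3) near the diagonal.

The proof of necessity uses the same change of variable, which extends the logarithmic link between logit and CES demand (Anderson, de Palma, and Thisse 1992). Constant revenue means that the royalty paid on each firm's sales depends only on differences in $x$. If $R$ were curved, share neutrality would force a certain matrix of strategic interactions to have square zero. Strategic complementarity gives that matrix a positive trace, a contradiction.

The classification yields a test that does not mention the schedule.

**Corollary 1.** *Assume (H1)–(H3), and let $Q(p)$ be total sales when all prices equal $p$. Unless $1/Q(p)$ is affine, no schedule satisfies (N1), (N2) or (N3) for either measure. In particular, none does under linear demand with a negative definite slope matrix, or under logit demand with an outside good.*

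Symmetry cannot simply be dropped from (N3), because one firm's advantage as collector can be offset by differences in pass-through.

*Example 2.* Let three firms face linear demand, with all cross-price slopes equal to $2$ and own-price slopes $-5,-8,-8$. Let $R=1$. The rows of $\nabla F$ sum to $(6/5,3/2,3/2)$, and $G^{(1)}=(4/5,1,1)$. Qualcomm's royalty therefore raises every price by $2\lambda/3$. It is price-neutral for Qualcomm although volume is not fixed.

## 5. The Duopoly Exception

With two firms, the argument for Proposition 1 needs the Treasury, because there is no third firm through which to compare collectors. The next result shows what happens without it.

**Proposition 3 (Neutral Schedules in Symmetric Duopoly).** *Let $n=2$, and let demand be symmetric and satisfy (H1)–(H3).*

*(i) If $R$ is share-neutral for Qualcomm, then $R(p)=u+\tau p$ with $\tau\ge0$.*

*(ii) If $R$ is price-neutral for Qualcomm, then the diversion ratio at equal prices is a constant $\delta\in(0,1]$. If $\delta=1$, then $R$ is constant. If $\delta<1$, then for some $b>0$ and $\bar p\geq\sup I$,*

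$$R(p)=b\,(\bar p-p)^{-\nu},\qquad \nu=\frac{\delta}{1+\delta}. \tag{Eq 5.1}$$

*(iii) Every schedule listed is neutral, in the stated sense, in some such market. For (Eq 5.1), with any $\delta\in(0,1)$, put $P_i=\bar p-p_i$ and take $q^i=\partial V/\partial P_i$ on a cone around $P_1=P_2$, where*

$$V=P_2^{1+\nu}\;{}_2F_1\!\left(-\nu,\,-1-\nu;\,-2\nu;\,1-\frac{P_1}{P_2}\right) \tag{Eq 5.2}$$

*and ${}_2F_1$ is Gauss's hypergeometric function. Both diversion ratios are then below one. When Qualcomm collects, every equilibrium, at any costs and any level, satisfies*

$$p_1-p_2=\frac{\delta}{1+2\delta}\,(c_1-c_2). \tag{Eq 5.3}$$

In these markets the royalty rises with the handset's price. This gives the rival a reason to hold its price down, which lowers its effective burden from $R(p_2)$ to exactly $\delta_{12}R(p_2)$. That is also Qualcomm's opportunity cost, so the two firms receive the same cost shock.

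Both steps of the defense fail here. By Proposition 2 the corresponding tax is not price-neutral, so the royalty is not equivalent to it either. Yet the court's conclusion holds exactly. Proposition 2 also shows that no symmetric demand system with three or more firms that satisfies (H1)–(H3) makes these schedules neutral. For nonlinear royalties, then, representing all rivals by one firm can change the answer.

## 6. The Direction of the Distortion

When royalty revenue is not constant, its slope determines who is favored. The following result extends Yi's Proposition 5, which concerns a small per-handset surcharge in duopoly, to general schedules, levels and numbers of rivals.

**Proposition 4 (Direction).** *Assume (H1)–(H3) and fix $\lambda>0$. Suppose $\nabla F-\lambda\nabla g$ has negative off-diagonal entries and positive row sums on $\Omega$; this is automatic if $R=u+\tau p$ and $\lambda\tau<1$. Let $p^N$ be an equilibrium when Qualcomm collects.*

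*(i) If $p^G$ is an equilibrium at the same costs and level when the Treasury collects, then $p^N-p^G=T_1(p^N)\,v$ for a vector $v$ with $v_1>v_j>0$ for all $j\ne1$.*

*(ii) If demand is symmetric and costs are equal, then $p^N_1-p^N_j$ has the sign of $T_1(p^N)$ for all $j\neq1$.*

For a per-handset royalty, $T_1<0$ says that the aggregate diversion ratio is below one. For an ad-valorem royalty it corresponds to Yi's revenue diversion condition, which can easily fail. In that case (H2) gives

$$T_1=q^1(1-\eta),\qquad \eta=-\textstyle\sum_jp_jq^1_j/q^1,$$

where $\eta$ is the elasticity of Qualcomm's sales to a proportional rise in all prices. Among otherwise identical firms, a percentage royalty thus favors Qualcomm when $\eta>1$ and favors *its rivals* when $\eta<1$. With $q^i=(1-d)a-p_i+dp_j$ and common cost $c$, for instance,

$$p_1^N-p_2^N=\frac{\lambda(1-d)}{4-d^2(1+\lambda)}\left(da-\frac{2c}{1-\lambda}\right).$$

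Unit elasticity may also explain a threshold that Yi reports for a model with two price-setting handset makers: a downstream diversion ratio of about 0.7, a pass-through rate of about 0.77, and an upstream diversion ratio of about 0.46. Give those handset makers the linear demand above, with no production costs or royalty. The upstream diversion ratio is then $\tilde d=d/(2-d^2)$, and the handset price is $a-a/[(2-d)(2-\tilde d)]$. Demand has unit elasticity when this equals $a/2$, that is, when $2d^3-d^2-6d+4=0$. The root in $(0,1)$ gives $d\approx0.699$, $1/(2-d)\approx0.769$ and $\tilde d\approx0.463$.[3]

[3] The appendix containing Yi's derivation is not included in the posted paper, so I note the agreement without claiming that the models coincide.

## 7. Neutrality Does Not Limit Harm

Yi observes that in the Hotelling market a neutral royalty transfers surplus from buyers but leaves output and the rival's profit intact. The other neutral royalties are more damaging. For a percentage, the next result builds on the familiar equivalence between an ad-valorem tax and a proportional cost increase (see Anderson, de Palma, and Kreider 2001).

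**Proposition 5 (Incidence of a Neutral Royalty).** *Let $R=u+\tau p$ with $\tau\geq0$, and let each firm choose any price with $R(p_i)>0$. Suppose (H2) holds and $T\equiv K$ at all such prices. Fix any collector and any level with $\lambda\tau<1$. Then $p$ is a Nash equilibrium if and only if the net prices $\tilde p_i=p_i-\lambda R(p_i)$ form a Nash equilibrium without the royalty. Relative to that equilibrium, every firm's output and profit are multiplied by $1-\lambda\tau$, and the collector receives $\lambda K$ in addition.*

Consider a percentage royalty when spending is fixed at $K$. Market shares never move. Yet output and each rival's profit fall by the fraction $\lambda$, and consumers lose $K\log[1/(1-\lambda)]$. Qualcomm earns $(1-\lambda)\tilde\pi^1+\lambda K$, where $\tilde\pi^1$ is its profit without the royalty. With nonnegative costs, this rises with $\lambda$ all the way to 100 percent. Before that point, every rival with a positive fixed cost ceases to cover it.

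## 8. Concluding Remarks

Under (H1)–(H3), a smooth price-based royalty that preserves shares regardless of costs, level and collector must be affine and must raise constant revenue. A defendant who claims neutrality on such general grounds is therefore making a testable claim that the royalty base does not respond to prices. Even when the claim is true, unchanged shares are compatible with a large loss of output and with the exit of rivals.

I have not classified the asymmetric markets that are neutral for one particular collector, such as Example 2. Proposition 3 determines all neutral schedules in symmetric duopoly, but not all the demand systems that support them. Royalties that depend on volume, and market power among handset makers, also lie outside the classification.

## References

**Adachi, Takanori, and Michal Fabinger.** 2022. "Pass-Through, Welfare, and Incidence under Imperfect Competition." *Journal of Public Economics* 211: 104589.

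**Anderson, Simon P., and Özlem Bedre-Defolie.** 2021. "Hybrid Platform Model." CEPR Discussion Paper 16243.

**Anderson, Simon P., André de Palma, and Brent Kreider.** 2001. "Tax Incidence in Differentiated Product Oligopoly." *Journal of Public Economics* 81(2): 173–192.

**Anderson, Simon P., André de Palma, and Jacques-François Thisse.** 1992. *Discrete Choice Theory of Product Differentiation.* Cambridge, MA: MIT Press.

**Armstrong, Mark, Chris Doyle, and John Vickers.** 1996. "The Access Pricing Problem: A Synthesis." *Journal of Industrial Economics* 44(2): 131–150.

**Chen, Yongmin.** 2001. "On Vertical Mergers and Their Competitive Effects." *RAND Journal of Economics* 32(4): 667–685.

**Etro, Federico.** 2021. "Hybrid Marketplaces with Free Entry of Sellers." DISEI Working Paper 21/2021, University of Florence.

**Gayle, Philip G., and Dennis L. Weisman.** 2007. "Are Input Prices Irrelevant for Make-or-Buy Decisions?" *Journal of Regulatory Economics* 32: 195–207.

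**Mandy, David M.** 2007. "When Do Input Prices Matter for Make-or-Buy Decisions?" Working paper, University of Missouri.

**Sappington, David E. M.** 2005. "On the Irrelevance of Input Prices for Make-or-Buy Decisions." *American Economic Review* 95(5): 1631–1638.

**Shapiro, Carl, and Keith Waehrer.** 2023. "Using and Misusing Microeconomics: Federal Trade Commission v. Qualcomm." In *Antitrust Economics at a Time of Upheaval*, edited by John Kwoka, Tommaso Valletti, and Lawrence J. White. Boston: Competition Policy International.

**Wang, Zhu, and Julian Wright.** 2017. "Ad Valorem Platform Fees, Indirect Taxes, and Efficient Price Discrimination." *RAND Journal of Economics* 48(2): 467–484.

**Yi, Sang-Seung.** 2026. "Why a Non-Discriminatory Royalty Surcharge Is Not Chip-Neutral: The Error in *FTC v. Qualcomm*." arXiv:2609.18161.

## Appendix: Proofs

Throughout, $\mathbf 1=(1,\dots,1)$, and $G_i$ is entry $i$ of a vector $G$.

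**Lemma 1.** *Assume (H1)–(H3).*

*(a) At each point, the null space of $\nabla Y$ is spanned by a single nonzero vector $X$.*

*(b) Let $R$ be neutral for $k$, and write $G=G^{(k)}$. Wherever $G\neq0$, the vector $\nabla F\,X$ is a nonzero multiple of $G$, and $\nabla G\,X$ is a multiple of $G$.*

*(c) In that case, near any point where $G_n\ne0$, the functions*

$$\alpha_i=G_i/G_n,\qquad \beta_i=F^i-\alpha_iF^n\qquad(i<n)$$

*are smooth functions of $Y$.*

*Proof.* (a) This is clear for price differences. For shares, $\nabla Y\,v=0$ if and only if $\nabla q\,v$ is a multiple of $q$, which settles the case of invertible $\nabla q$. Otherwise zero is the largest eigenvalue of $\nabla q$. By (H1) and the Perron–Frobenius theorem, its eigenspace is spanned by a positive vector. The range of $\nabla q$ is orthogonal to that vector and so excludes $q$. Hence $\nabla Y$ and $\nabla q$ have the same null space.

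(b) At two levels $\lambda$, the nonzero vector (Eq 2.4) is a multiple of $X$. So $\nabla F\,X-\lambda\nabla G\,X$ is a multiple of $G$ at both levels, and hence so are $\nabla F\,X$ and $\nabla G\,X$. The former is nonzero because $\nabla F$ is invertible.

(c) By (b), $\alpha_i$ and $\beta_i$ have zero derivative along $X$. By (a), $Y$ can be completed to local coordinates $(Y,t)$, in which these functions do not depend on $t$. ■

*Proof of Proposition 1.* With symmetric demand, relabeling turns neutrality for Qualcomm into neutrality for every firm. So (N3) implies (N1) or (N2).

By (Eq 2.3) and Lemma 1(b), the vectors $G^{(1)},\dots,G^{(n)}$ are nonzero and parallel. Entry $j$ of $G^{(j)}$ is positive, so entry $j$ of each of the others, namely $g^j$, is nonzero.

Fix a firm $k$. Under (N1), $G^{(0)}=g$ is parallel to $G^{(k)}$ and shares with it a nonzero entry $j\ne k$. The two are therefore equal. Under (N2), take distinct firms $j,k,l$. Then $G^{(k)}$ and $G^{(l)}$ share entry $j$ and are equal. In both cases entry $k$ of $G^{(k)}$ equals $g^k$, so $T_k=0$ by (Eq 2.3). Since $\Omega$ is connected, $T$ is constant. ■

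*Proof of Proposition 2.* By Slutsky symmetry,

$$\sum_jR(p_j)T^i_j=R(p_i)\Big[R'(p_i)q^i+\sum_jR(p_j)q^j_i\Big]=R(p_i)\,T_i. \tag{Eq A.1}$$

*Step 1: affine schedules.* Let $R=u+\tau p$ and let $T$ be constant. Put $\mathbf R=(R(p_1),\dots,R(p_n))$. Then (Eq A.1) gives $\nabla q\,\mathbf R=-\tau q$. Multiplying by $\mathbf R^\top$ and using (H2) shows that $\tau\geq0$.

Differentiating row $i$ of the same identity in $p_i$ gives $\nabla q^i_i\,\mathbf R=-2\tau q^i_i$. Hence $\nabla m^i\,\mathbf R=\tau m^i$ and $\nabla F\,\mathbf R=g$. Also $G^{(k)}=g=u\mathbf 1+\tau F$ for every $k$. So at every regular level,

$$\frac{dp}{d\lambda}=\frac{\mathbf R}{1-\lambda\tau}.$$

This direction changes all sales in the same proportion. It preserves price differences throughout $\Omega$ if and only if $\tau=0$. Given Proposition 1, it remains only to show that a neutral schedule with constant $T$ is affine.

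*Step 2: change of variable.* Use coordinates $x_i=x(p_i)$, where $dx=dp/R(p)$. In the rest of this proof, Jacobians are taken in these coordinates and a dot denotes $d/dx$. Put $\rho(x)=R'(p(x))$, so that $\dot p=R$ and $\dot R=\rho R$.

By (Eq A.1), $\sum_j\partial T^i/\partial x_j=0$. So $T^i$ and all its derivatives in $x$ are constant along the diagonal. Define

$$e_i=-\frac{\partial\log T^i}{\partial x_i}=\sum_{j\neq i}\frac{\partial\log T^i}{\partial x_j}>0,\qquad w_i=e_i+\rho(x_i)=-\frac{\partial\log q^i}{\partial x_i}>0 .$$

Then

$$g^i=\frac{R(p_i)e_i}{w_i}>0,\qquad F^i=p_i-\frac{R(p_i)}{w_i}=p_i-\frac{g^i}{e_i}. \tag{Eq A.2}$$

Let $\Gamma$ be the constant matrix with entries $\Gamma_{ij}=\partial\log e_i/\partial x_j$ on the diagonal. Its rows sum to zero. For $j\ne i$ we have $\partial F^i/\partial x_j=Re_i\Gamma_{ij}/w_i^2$, so $\Gamma_{ij}<0$ by (H3). Therefore

$$\operatorname{tr}\Gamma>0. \tag{Eq A.3}$$

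Suppose $R$ is not affine, and restrict attention to a short piece of the diagonal on which $\dot\rho\ne0$. Both measures $Y$ are constant on the diagonal; for shares this is because $q^i/q^n=T^i/T^n$ there. By Lemma 1(c), applied with $G=g$, so is

$$\alpha_i=\frac{e_i(e_n+\rho)}{e_n(e_i+\rho)} .$$

Since $\rho$ varies and the $e_i$ do not, the $e_i$ have a common value $e$. Thus $\alpha_i=1$ and $w_i=w:=e+\rho$ on this piece, and $w$ ranges over an interval.

*Step 3: derivatives across the diagonal.* The matrices below have $\mathbf 1$ as an eigenvector. Regard them as operators on $\mathbb R^n$ modulo $\mathbf 1$, identified with $\mathbb R^{n-1}$ by $v\mapsto(v_i-v_n)_{i<n}$. Since $\Gamma\mathbf 1=0$, (Eq A.3) still holds there. A scalar stands for the corresponding multiple of the identity.

Put $N=w+\Gamma$. Differentiating (Eq A.2) at diagonal points gives

$$\nabla\alpha=\rho+\Gamma-\frac{e\Gamma+\dot\rho}{w}=\frac{\rho N-\dot\rho}{w},\qquad \nabla F=\frac Rw\,(N-\nabla\alpha),$$

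$$\nabla\beta=\nabla F-\Big(p-\frac Rw\Big)\nabla\alpha=\frac RwN-p\,\nabla\alpha .$$

Because $Y$ is constant on the diagonal, Lemma 1(c) gives $\nabla\alpha=A\,\nabla Y$ and $\nabla\beta=C\,\nabla Y$ with *constant* matrices $A$ and $C$. By Lemma 1(a), $\nabla Y$ is invertible modulo $\mathbf 1$. With $Z=(w\nabla Y)^{-1}$,

$$(\rho N-\dot\rho)Z=A,\qquad RNZ=pA+C. \tag{Eq A.4}$$

Differentiate the second identity along the diagonal, using $\dot N=\dot\rho$, and divide by $R$. The result is $\rho NZ+\dot\rho Z+N\dot Z=A$. Subtracting the first identity gives

$$N\dot Z+2\dot\rho Z=0. \tag{Eq A.5}$$

Multiplying on the left by $N$ shows that $N^2Z$ is a constant matrix $H$.

*Step 4: market shares.* Since $\log q^i=\log T^i-\log R(p_i)$, we have $\nabla Y=M-\rho$, where $M$ is the constant matrix with entries $\partial\log T^i/\partial x_j$. So $N^2Z=H$ reads

$$(w+\Gamma)^2=wH(M+e-w).$$

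Both sides are polynomials in $w$ that agree on an interval, so they agree at $w=0$. Then $\Gamma^2=0$, which contradicts (Eq A.3).

*Step 5: price differences.* Here $\nabla Y=R$ and $Z=1/(wR)$, so (Eq A.5) reads $(\rho+\dot\rho/w)N=2\dot\rho$. Since $\dot\rho\neq0$, $\Gamma$ is a scalar $\gamma$, which is positive by (Eq A.3), and

$$\rho w(w+\gamma)=\dot\rho\,(w-\gamma). \tag{Eq A.6}$$

Now $A$ and $H$ are scalars too, with $H>0$ and $wR=(w+\gamma)^2/H$. The first identity in (Eq A.4) becomes $\dot\rho=\rho(w+\gamma)-(A/H)(w+\gamma)^2$. Substituting in (Eq A.6) and using $\rho=w-e$ gives

$$\gamma(w-e)=-(A/H)(w^2-\gamma^2).$$

This cannot hold on an interval, because only the left side has a term linear in $w$. ■

*Proof of Corollary 1.* On the diagonal, (Eq 4.1) says that $1/Q$ is proportional to $u+\tau p$. Under the stated linear demand, $Q$ is affine and strictly decreasing. Under logit demand with an outside good, $1/Q$ is a constant plus an exponential. In neither case is $1/Q$ affine. ■

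*Proof of Proposition 3.* Let $m(p)$ and $\delta(p)$ be the common margin and diversion ratio on the diagonal, and let primes denote derivatives along it. By (H1) and (H2), $0<\delta\le1$. Write $\partial$ for $\partial/\partial p_1-\partial/\partial p_2$, evaluated on the diagonal. Exchanging the two firms reverses the sign of $\partial$.

*Step 1: identities implied by symmetry.* Define $\kappa(p)$ by $2m^1_2=\kappa\delta^2$ on the diagonal. Then $\kappa>0$ by (H3), and

$$\partial m^1=m'-\kappa\delta^2,\qquad m\,\partial\log q^1=-(1+\delta).$$

The function $q^1\delta_{12}/m^1=q^2_1$ is unchanged by exchanging the firms, so

$$m\,\partial\log\delta_{12}=1+\delta+m'-\kappa\delta^2. \tag{Eq A.7}$$

Throughout $\Omega$, the derivative of $\log q^1$ in the direction $(1,1)$ is $-(1-\delta_{12})/m^1$. Equality of mixed partials therefore gives $[(1+\delta)/m]'=\partial[(1-\delta_{12})/m^1]$. By (Eq A.7), this simplifies to

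$$m\delta'=\delta\,(m'-1-\delta+\kappa\delta). \tag{Eq A.8}$$

*Step 2: identities implied by neutrality.* We have $G^{(1)}=(\delta_{12}R(p_2),\,g^2)$. On the diagonal $X=(1,1)$ and $\nabla F\,X$ has equal entries. By Lemma 1(b), so does $G^{(1)}$. That is, $g^1=g^2=\delta R>0$, or

$$R'/R=(1-\delta)/m. \tag{Eq A.9}$$

The function $g^1/R(p_1)=1-m^1R'(p_1)/R(p_1)$ has derivative $\delta'$ along the diagonal and derivative $-m^1_2R'/R$ in $p_2$. Hence

$$m\,\partial\log\frac{g^1}{R(p_1)}=\frac{m\delta'}{\delta}+\kappa\delta(1-\delta)=m'-1-\delta+2\kappa\delta-\kappa\delta^2. \tag{Eq A.10}$$

Next, $\kappa$ is constant. By symmetry $R$ is neutral for firm 2, so $G^{(1)}$ and $G^{(2)}$ are parallel:

$$\delta_{12}\delta_{21}R(p_1)R(p_2)=g^1g^2 .$$

Since $T^i_i=q^i_ig^i$ and $T^j_i=-q^i_i\delta_{ij}R(p_j)$ for $j\neq i$, the Jacobian of $(T^1,T^2)$ is singular everywhere. As $T^1_2>0$, locally $T^2$ is a smooth function of $T^1$. Near the diagonal, so is the negative of its slope, $L=\delta_{12}R(p_2)/g^1$.

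By (Eq A.9), $T^1$ is constant on the diagonal. The ratio $\partial\log L/\partial\log T^1$ is therefore locally constant there. From (Eq A.7), (Eq A.9) and (Eq A.10),

$$m\,\partial\log L=2(2-\kappa)\delta,\qquad m\,\partial\log T^1=-2\delta .$$

The ratio is $\kappa-2$, so $\kappa$ is constant.

Now take $\alpha=\delta_{12}R(p_2)/g^2$, which equals one on the diagonal, and $\beta=F^1-\alpha F^2$. Adding (Eq A.7) and (Eq A.10) gives

$$m\,\partial\alpha=2[m'+\kappa\delta(1-\delta)],$$

and therefore

$$\partial\beta+p\,\partial\alpha=2(1-\partial m^1)+m\,\partial\alpha=2(1+\kappa\delta).$$

By Lemma 1(c), $\partial\alpha$ and $\partial\beta$ are locally constant multiples of $\partial Y$. So locally there are constants $a$ and $a_0$ with

$$m'+\kappa\delta(1-\delta)=a\,m\,\sigma,\qquad 1+\kappa\delta=(ap+a_0)\,\sigma, \tag{Eq A.11}$$

where $\sigma=1$ for price differences and $\sigma=(1+\delta)/m$ for shares.

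*Step 3: part (i).* The first equation of (Eq A.11) and (Eq A.8) give

$$m'=a(1+\delta)-\kappa\delta(1-\delta),\qquad m\delta'=\delta\,[(a-1)(1+\delta)+\kappa\delta^2].$$

The second says that $m(1+\kappa\delta)/(1+\delta)$ has derivative $a$, so

$$m'(1+\kappa\delta)(1+\delta)+(\kappa-1)\,m\delta'=a(1+\delta)^2. \tag{Eq A.12}$$

After substitution, this is a polynomial equation in $\delta$. If $\delta$ varied, it would be an identity, and setting $\delta=-1$ would give $\kappa=1$. It would then reduce to $a\delta=\delta(1-\delta)$, which is not an identity. So $\delta$ is constant.

It follows that $m'=1+\delta-\kappa\delta$ and $a(1+\delta)=1+\delta-\kappa\delta^2$. Now (Eq A.12) reduces to $\kappa(2-\kappa)\delta^2=0$. Hence $\kappa=2$ and $m'=1-\delta\geq0$. By (Eq A.9), $R$ is proportional to $m$, which is affine and nondecreasing.

*Step 4: part (ii).* Suppose $a\ne0$, and put $y=1-\kappa\delta$, so that $y'=-a$. The two equations in (Eq A.11) give $m'+\kappa\delta(1-\delta)=\kappa m\delta'$. By (Eq A.8), this is $ym'=y^2-1$. Hence $y\neq0$ and

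$$m'=y-\frac1y,\qquad am=1-\frac1y-\frac{(1-y)^2}{\kappa}.$$

Differentiating the second equation and comparing with the first gives

$$y-\frac1y+\frac1{y^2}+\frac{2(1-y)}\kappa=0,$$

which cannot hold on an interval.

So $a=0$ and $\delta$ is constant. Then (Eq A.8) and (Eq A.11) give $m'=1+\delta-\kappa\delta=-\kappa\delta(1-\delta)$. Thus $\kappa\delta^2=1+\delta$ and $m'=\delta-1/\delta$. If $\delta=1$, then $R$ is constant by (Eq A.9). Otherwise $m=(1/\delta-\delta)(\bar p-p)$, where $\bar p\geq\sup I$ because $m>0$. Integrating (Eq A.9) gives (Eq 5.1).

*Step 5: existence for affine schedules.* The demand (Eq 4.2) has $T\equiv1$. It is minus the gradient of $\log\sum_je^{-x(p_j)}$, which is convex because $x$ is concave. So (H2) holds, and (H1) is immediate.

The margin $m^i=R(p_i)/(\tau+1-T^i)$ increases in each rival's price. If $\tau=0$, the rows of $\nabla F$ sum to one. If $\tau>0$, the row sums depend only on the ratios $R(p_i)/R(p_j)$ and equal $g^i/R>0$ on the diagonal. So (H3) holds on the convex set where those ratios are close to one, and Proposition 2 applies. This step is valid for any $n$.

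*Step 6: existence for (Eq 5.1).* Here $0<\nu<1/2$. Write $V=P_2^{1+\nu}f(z)$ with $z=P_1/P_2$, and let subscripts on $V$ denote derivatives in $P$. The hypergeometric equation for $f$ is

$$z(1-z)f''+2\nu zf'-\nu(1+\nu)f=0 .$$

We have $V_{11}=P_2^{\nu-1}f''$ and $V_{22}=P_2^{\nu-1}[\nu(1+\nu)f-2\nu zf'+z^2f'']$. The equation is therefore equivalent to

$$P_1V_{11}=P_2V_{22}. \tag{Eq A.13}$$

Its exponents at $z=1$ are $0$ and the non-integer $1+2\nu$. So it has exactly one solution analytic at $1$ with $f(1)=1$. Exchanging $P_1$ and $P_2$ preserves homogeneity and (Eq A.13), and hence $V$ is symmetric. The hypergeometric series gives

$$f'(1)=\frac{1+\nu}2>0,\qquad f''(1)=\frac{\nu(1-\nu^2)}{2(1-2\nu)}>0 .$$

We have $m^i=V_i/V_{ii}$ and $\delta_{ij}=-V_{12}/V_{ii}$. Euler's identity for $V_1$ and $V_2$, together with (Eq A.13), yields

$$\nu m^1=P_1-\delta_{12}P_2,\qquad \nu m^2=P_2-\delta_{21}P_1,\qquad \delta_{12}P_2=\delta_{21}P_1. \tag{Eq A.14}$$

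In particular, $m^1-m^2=-(p_1-p_2)/\nu$.

On the diagonal, the diversion ratio is $1-\nu f'(1)/f''(1)=\nu/(1-\nu)=\delta$. So (H1) holds there and $\nabla q$ is negative definite. On the diagonal we also have $m^1_1+m^1_2=-(1-\delta)/\nu$ and, by symmetry, $m^1_1-m^1_2=-1/\nu$. Hence

$$F^1_2=-\frac{\delta}{2\nu}<0,\qquad F^1_1+F^1_2=1+\frac{1-\delta}{\nu}>0 .$$

By continuity and homogeneity, sales are positive, (H1)–(H3) hold, and both diversion ratios are below one on a symmetric convex cone around the diagonal.

Finally, $R'(p_2)=\nu R(p_2)/P_2$, so (Eq A.14) gives

$$g^2=R(p_2)\,(1-\nu m^2/P_2)=\delta_{12}R(p_2).$$

The two entries of $G^{(1)}$ are thus equal everywhere. Subtracting the two equations in (Eq 2.2) gives $c_1-c_2=F^1-F^2=(1+1/\nu)(p_1-p_2)$, which is (Eq 5.3). ■

*Proof of Proposition 4.* Put $\Phi=F-\lambda g$. For affine $R$ we have $\nabla\Phi=(1-\lambda\tau)\nabla F$, which proves the claim about that case. Let $\iota_j$ be the $j$th unit vector. By (Eq 2.2) and (Eq 2.3),

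$$\Phi(p^G)=c,\qquad\Phi(p^N)=c+\varepsilon\iota_1,\qquad \varepsilon=-\lambda T_1(p^N)/q^1_1(p^N).$$

(i) Let $J$ be the average of $\nabla\Phi$ on the segment from $p^G$ to $p^N$. It has negative off-diagonal entries and positive row sums, and $p^N-p^G=\varepsilon v$, where $Jv=\iota_1$. Write

$$(Jv)_i=v_i\sum_jJ_{ij}+\sum_{j\neq i}J_{ij}(v_j-v_i).$$

If the smallest entry $v_i$ were nonpositive, this would be negative unless $v=0$. Both are impossible, so $v>0$. At any largest entry the expression is then positive, so the largest entry is $v_1$ alone. Since $\varepsilon$ is a positive multiple of $T_1(p^N)$, rescaling $v$ gives the result.

(ii) Let $\hat p$ be $p^N$ with entries $1$ and $j$ exchanged. By symmetry, $\Phi(p^N)-\Phi(\hat p)=\varepsilon(\iota_1-\iota_j)$. With $J$ now the average of $\nabla\Phi$ between these two points, the first row reads $(J_{11}-J_{1j})(p^N_1-p^N_j)=\varepsilon$. The first factor is positive. ■

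*Proof of Proposition 5.* By (Eq A.1), each $T^i$ is constant along the flow $dp_j/dt=R(p_j)$, $j=1,\dots,n$. The map $p\mapsto\tilde p$ is this flow run for time $\tau^{-1}\log(1-\lambda\tau)$, or for time $-\lambda$ if $\tau=0$. It maps each firm's strategy set one-to-one onto itself. Since $R(\tilde p_i)=(1-\lambda\tau)R(p_i)$, we have $q^i(p)=(1-\lambda\tau)q^i(\tilde p)$. Then (Eq 2.1) becomes

$$\pi^i=(1-\lambda\tau)(\tilde p_i-c_i)\,q^i(\tilde p)+\mathbb 1_{\{i=k\}}\lambda K .$$

Each payoff is an increasing affine transformation of the payoff without the royalty, which proves the proposition. Along the flow, consumer surplus falls at the rate $\sum_jq^jR(p_j)=K$, which gives the loss stated in Section 7. ■
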